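# Exact rates for the convergence of reversible jump to continuous time MCMC samplers

Claude

*Autonomous unpublished manuscript*

**Summary.** Cappé, Robert and Rydén (2003) proved, under continuity assumptions, that reversible jump chains run at $N$ steps per unit of time converge weakly to the birth-and-death sampler. We extend this result to general measurable moves, provided that the limit does not explode, and determine its speed. If the birth rate and the number of components are bounded, the Kantorovich distance between the stationary path laws is of exact order $1/N+\eta_N$, where $\eta_N$ is the mean excess of the death rates over a cap proportional to $N$. If deaths are also selected with probabilities bounded below, we give a necessary and sufficient condition for the transition operators to converge in norm. If moreover all death rates but the largest are bounded, the error in norm is of order $1/N$ uniformly over times $t\ge1$, and one sampler has a spectral gap exactly when the other does. For a standard normal mixture model with $m$ observations, a bounded number of components and births from the prior, the paths converge at rate $N^{-1/m+o(1)}$ and the operators at rate $1/N$.

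*Keywords:* Birth-and-death process, Dirichlet form, mixture distribution, rate of convergence, reversible jump, spectral gap

## 1. Introduction

Posterior distributions on spaces of varying dimension can be simulated in discrete time, by the reversible jump algorithm (RJMCMC) of Green (1995), or in continuous time, by the birth-and-death sampler (BDMCMC) of Stephens (2000), which builds on Preston (1976) and Ripley (1977). Geyer and Møller (1994) gave the discrete time algorithm for point processes.

The two approaches were linked by Cappé, Robert and Rydén (2003), hereafter CRR. Their Theorem 1 states that an RJMCMC chain which proposes births with probability of order $1/N$, and is accelerated by a factor $N$, converges weakly to BDMCMC in the Skorohod topology. The proof relies on Karr (1975) and on continuity of the model and of the proposals. For split-and-combine moves CRR identify the limiting rates. The theorem provides no speed, and it says nothing about long run quantities such as Monte Carlo variances.

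Later work has addressed neighbouring questions. Livingstone *et al.* (2025) proved that locally-balanced jump processes with a bounded balancing function have a spectral gap exactly when the associated Metropolis–Hastings chain does. The death rates of BDMCMC, being linear in a posterior ratio, are typically unbounded. Greenberg *et al.* (2026) related acceptance ratios to birth-and-death waiting times. On finite binary model spaces, Vogels *et al.* (2026) showed that another discretisation has convergent waiting times and jump probabilities, with a stationary bias of first order in the step. We know of no earlier rate for the CRR limit.

In this paper we remove the continuity assumptions from that limit and, under boundedness conditions, find its exact order. It turns out that the paths are sensitive to the *largest* death rate of a state, whereas the transition operators are sensitive only to states with *two* large death rates. Such states are the "springboards" that CRR mention in their discussion.

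Section 2 describes the samplers. Section 3 deals with sample paths and Section 4 with transition operators. Mixtures are treated in Section 5, and Section 6 is a discussion. The proofs are in the appendices.

## 2. Continuous time and reversible jump samplers

### 2.1. The continuous time sampler

Let $\Theta$ be a Borel subset of a Polish space and $\pi$ a target probability on $\Theta$. Let $k(x)\in\{1,2,\dots\}$ be the number of components of $x$. We equip $\Theta$ with a compatible metric $\varrho\le1$, and require that $\varrho(x,y)=1$ if $k(x)\ne k(y)$. All functions and kernels below are measurable. There are three kinds of moves.

(a) *Deaths.* A state $y$ has finitely many deaths $y\to y^i$, with $k(y^i)=k(y)-1$ and finite rates $\delta_i(y)$. A death may delete a component or combine two components.

(b) *Births.* From $x$, a pair $(y,i)$ with $y^i=x$ is drawn at rate $U(x,d(y,i))$, and the sampler moves to $y$. Splits are births in this sense.

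(c) *Fixed-$k$ moves.* These occur at rate $G(x,dy)$ and preserve $k$.

Let $\beta(x)<\infty$ be the total mass of $U(x,\cdot)$ and $G(x,\cdot)$. Put $\delta=\sum_i\delta_i$ and $\lambda=\beta+\delta$. The jump process with these rates is denoted by $\theta(t)$. The local balance equations are

$$\int_{x\in\Theta}\pi(dx)\,U(x,dy\times\{i\})=\pi(dy)\,\delta_i(y),\qquad \pi(dx)G(x,dy)=\pi(dy)G(y,dx).\tag{1}$$

### 2.2. The reversible jump sampler

As in CRR, put $b_N=1-e^{-\beta/N}$ and $d_N=1-b_N$. Put also $c_N=Nb_N/\beta$, with $c_N=1$ where $\beta=0$. Fix selection probabilities $p_i(y)>0$ with $\sum_ip_i(y)\le1$.

In state $x$, the chain proposes with probability $b_N(x)$ a birth or a fixed-$k$ move, drawn from $U$ and $G$ normalised by $\beta(x)$. It proposes the $i$th death with probability $d_N(x)p_i(x)$. Green's ratio for the birth $(y,i)$ is

$$H_N(y,i)=\frac{Nd_N(y)\,p_i(y)}{c_N(y^i)\,\delta_i(y)}\in(0,\infty].$$

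This birth is accepted with probability $\min(1,H_N)$, and the reverse death with probability $\min(1,1/H_N)$. A fixed-$k$ move $x\to y$ is accepted with probability $\min\{1,c_N(y)/c_N(x)\}$.

We write $P_N$ for the transition kernel and $\theta^N(t)$ for the state after $\lfloor Nt\rfloor$ steps. The setting of Theorem 1 of CRR is the case where $G=0$, deaths delete a component, and $p_i=1/k$. Then $H_N$ is their ratio (7).

### 2.3. Acceptance as thinning

Multiplying proposal and acceptance probabilities shows that $N$ times the probability of any move equals its continuous time rate times a factor $a_N\le 1$. For the birth $(y,i)$ and for its reverse, and for a fixed-$k$ move $x\to y$, this factor is respectively

$$a_N=\min\left\{c_N(y^i),\ \frac{Nd_N(y)p_i(y)}{\delta_i(y)}\right\},\qquad a_N=\min\{c_N(x),c_N(y)\}.\tag{2}$$

In particular $a_N\to1$ for every move. We denote the total thinned rate by $\lambda_N\le N$.

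The quantitative results use the following assumptions.

(A1) Equations (1) hold, $\beta\le\bar\beta<\infty$, and $\int\delta\,d\pi>0$.

(A2) There is an $M<\infty$ such that $k\le M$ and $p_i\ge1/M$.

Under (A1), $\int\delta\,d\pi\le\bar\beta$. Births and fixed-$k$ moves are dominated by a Poisson process, and the number of deaths is at most the initial $k$ plus the number of births. Hence there is no explosion, and by (1) and (2) both samplers are reversible with respect to $\pi$.

Let $a_N^\circ=\min(1,Np_i/\delta_i)$ for births and deaths, and $a_N^\circ=1$ for fixed-$k$ moves. Under (A1),

$$e^{-\bar\beta/N}a^\circ_N\le a_N\le a^\circ_N.\tag{3}$$

Up to a factor $1+O(1/N)$, RJMCMC thus caps the $i$th death rate at $Np_i$ and reduces the reverse birth rate in proportion.

## 3. Convergence of the sample paths

For right-continuous paths $\omega,\omega'$ with left limits, let

$$\varrho_T(\omega,\omega')=\inf_\psi\ \sup_{t\le T}\ \max\big[|\psi(t)-t|,\ \varrho\{\omega(\psi(t)),\omega'(t)\}\big],$$

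where $\psi$ ranges over the increasing homeomorphisms of $[0,T]$. The metric $\varrho_\infty=\int_0^\infty e^{-T}\varrho_T\,dT$ induces the Skorohod topology on $D_\Theta[0,\infty)$ (Whitt, 1980). We study the Kantorovich distance

$$W_N=\inf E\,\varrho_\infty(\theta^N,\theta),$$

the infimum being over all couplings.

Two sources of error should be expected. The discrete clock misplaces the jumps by about $1/N$. The caps suppress deaths, and as many births, at the stationary rate

$$\eta_N=\int\pi(dy)\sum_i\{\delta_i(y)-Np_i(y)\}_+ .$$

The next theorem shows that, for bounded $k$, no coupling can avoid either error. Constants $c,C>0$ may depend on the model but not on $N$, and $\asymp$ denotes two-sided bounds with such constants.

**THEOREM 1.**

*(a) Start both samplers from the same arbitrary distribution, and suppose that $\theta$ does not explode. They can be coupled so that, for each $T$, with probability tending to one they make the same moves in the same order on $[0,T]$, at times differing by $O_P(1/N)$. In particular $W_N\to0$.*

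*(b) Assume (A1) and start both samplers from $\pi$. Then*

$$c\left\{\frac{\eta_N}{\log(N+1)}+\frac1N\right\}\le W_N\le2\eta_N+\frac CN .$$

*(c) If in addition $k$ is bounded, then $W_N\asymp\eta_N+1/N$.*

The proof is in Appendix A. Part (a) uses neither continuity nor (1). It contains Theorem 1 of CRR, where the paths of the limit are assumed to lie in $D_\Theta[0,\infty)$, which excludes explosion because every move there changes $k$. In the setting of (c), the rate is $1/N$ if and only if $N\eta_N$ is bounded. This holds, for instance, when $\sum_i\delta_i^2/p_i$ is $\pi$-integrable.

## 4. Convergence of the transition operators

### 4.1. Springboards

Assume (A1), and let $S_t=e^{-tA}$ be the semigroup of $\theta$ on $L^2(\pi)$. Norms and inner products refer to this space. We consider the operator norm

$$\Delta_N(t)=\big\|P_N^{\lfloor Nt\rfloor}-S_t\big\|.$$

Suppose that a birth from $x$ leads to a state where only the reverse death is fast. The sampler returns to $x$ almost at once, so suppressing the excursion changes the path but hardly changes its marginal laws. If a second death is also fast, the excursion may carry the sampler elsewhere, and suppressing it matters. The rate of such transfers from $x$, with "fast" meaning faster than $R$, is

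$$\sigma_R(x)=\int U(x,d(y,i))\sum_{l:\,y^l\ne x}\frac{\delta_l(y)}{\delta(y)}\,1\{\delta_i(y)>R,\ \delta_l(y)>R\}.$$

Let $s(K,R)$ be the $\pi$-essential supremum of $\sigma_R1\{\delta\le K\}$, and consider the following condition.

(S) For every $K<\infty$, $s(K,R)\to0$ as $R\to\infty$.

**THEOREM 2.** *Assume (A1) and (A2).*

*(a) If (S) holds, then $\Delta_N\to0$ uniformly on compact subsets of $(0,\infty)$. If (S) fails, then $\liminf_N\Delta_N(t)>0$ for every $t>0$.*

*(b) Suppose that $\delta-\max_i\delta_i\le\Lambda$ $\pi$-almost everywhere. Then, for an absolute constant $C_0$ and all $n,N\ge1$,*

$$\|P_N^n-S_{n/N}\|\le C_0M\left(\frac1n+\frac{\bar\beta+\Lambda}{N}\right).$$

*Moreover $\sup_{t\ge1}\Delta_N(t)\asymp1/N$.*

Part (b) requires no ergodicity and places no further restriction on the largest death rate.

The proof, in Appendix B, compares the two samplers after eliminating the fast states. This elimination is the star-mesh, or Kron, reduction of network theory (Dörfler and Bullo, 2013); see Jia (2013) for its use with fast Markov chain states. The passage from quadratic forms to operator norms is in the spirit of Post (2012).

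### 4.2. Asymptotic variances and spectral gaps

Put $A_N=N(I-P_N)$. For centred $f$, let $\langle f,A^{-1}f\rangle=\lim_{z\downarrow0}\langle f,(A+z)^{-1}f\rangle\in[0,\infty]$, and define $\langle f,A_N^{-1}f\rangle$ likewise. The stationary asymptotic variances of the time averages of $f(\theta)$ and $f(\theta^N)$ are, respectively (Kipnis and Varadhan, 1986),

$$2\langle f,A^{-1}f\rangle\qquad\text{and}\qquad2\langle f,A_N^{-1}f\rangle-\|f\|^2/N.$$

The suprema of $\langle f,A^{-1}f\rangle$ and $\langle f,A_N^{-1}f\rangle$ over centred unit vectors are the inverse spectral gaps of $A$ and $A_N$.

**COROLLARY 1.** *Under the assumptions of Theorem 2(b), if $\kappa=M(\bar\beta+\Lambda)/N\le1/36$, then for all centred $f\in L^2(\pi)$,*

$$\langle f,A^{-1}f\rangle\le\langle f,A_N^{-1}f\rangle\le(1+12\kappa)\langle f,A^{-1}f\rangle+\frac{6M}{N}\|f\|^2.\tag{4}$$

*For every $N\ge1$, the two samplers have finite asymptotic variance for the same functions, and $A_N$ has a spectral gap if and only if $A$ does.*

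The first inequality in (4) is the ordering of Peskun (1973) and Tierney (1998), extended to continuous time by Leisen and Mira (2008). The new content is the reverse inequality.

### 4.3. An example with springboards

Take states $0,1,2,\dots$ with $k=1$ and states $1^*,2^*,\dots$ with $k=2$. From $j^*$ there are deaths to $0$ and to $j$, each with rate $j$ and selection probability $1/2$. The birth $j\to j^*$ has rate $1$, and the birth $0\to j^*$ has rate $2^{-j}$. Then (A1) and (A2) hold with $\pi(j)=2^{-j}\pi(0)$ and $\pi(j^*)=\pi(j)/j$. Since $\eta_N=O(2^{-N/2})$, the paths converge at rate $1/N$. However, $\sigma_R(j)=1/2$ for $j>R$, so (S) fails.

The Dirichlet form of $A$ is

$$\mathcal E(f)=\sum_{j\ge1}\pi(j)\big[\{f(j^*)-f(0)\}^2+\{f(j^*)-f(j)\}^2\big].$$

Thus $\mathrm{var}_\pi f\le\|f-f(0)\|^2\le3\mathcal E(f)$, and $A$ has a gap of at least $1/3$. On the other hand $\langle1_j,A_N1_j\rangle\le\pi(j)N/(2j)$, so no $A_N$ has a gap. Comparing norms on centred functions gives $\Delta_N(t)\ge1-e^{-t/3}$ for all $N$ and $t$. Weak convergence of the paths, even at the best possible rate, therefore does not imply the conclusions of Theorem 2(b) or Corollary 1.

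## 5. An illustration for mixtures of distributions

We take the model and the birth-and-death moves of CRR, Appendix C, first with general components. The likelihood of observations $\xi_1,\dots,\xi_m$ is

$$L=\prod_{j=1}^m\sum_{i=1}^kw_if(\xi_j\mid\phi_i),\qquad 0<f<\infty.$$

Under the prior, $k$ is uniform on $\{1,\dots,M\}$ with $M\ge2$, the weights are uniform on the simplex, and the $\phi_i$ are independent with law $\nu$. The posterior $\pi$ is assumed to be proper.

Births occur at rate $\beta_0>0$ when $k<M$. The new component has weight $w\sim\mathcal Be(1,k)$ and parameter $\phi\sim\nu$. It is inserted at a uniformly chosen position, and the old weights are multiplied by $1-w$. A birth maps the prior with $k$ components to the prior with $k+1$ components, so (1) holds with

$$\delta_i(y)=\frac{\beta_0}{k(y)}\,\frac{L(y^i)}{L(y)}.\tag{5}$$

We take $p_i=1/k$ and allow any fixed-$k$ moves of bounded rate that satisfy (1). Both samplers start from $\pi$.

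**THEOREM 3.** *In this model:*

*(a) $W_N=O(N^{-1/m})$.*

*(b) If the components are normal, with independent normal and gamma priors on the mean and the precision, then $W_N\ge N^{-1/m}\exp\{-C(\log N)^{1/2}\}$ for $N\ge2$. Hence $W_N=N^{-1/m+o(1)}$.*

*(c) Theorem 2(b) and Corollary 1 apply with $\Lambda=2^m\beta_0$. In particular $\sup_{t\ge1}\Delta_N(t)\asymp1/N$.*

The proof is in Appendix C. The reason for the two rates is that a death can be very fast only if it removes a component of weight close to one, and a state has at most one such component. For the Galaxy data analysed by CRR, $m=82$, so the paths converge at rate $N^{-1/82+o(1)}$.

## 6. Discussion

CRR argued that when one of the two samplers performs poorly, so does the other. They also suggested that continuous time samplers may benefit from passing through unlikely states. Under (A1) and (A2) both remarks can be made precise. Corollary 1 supports the first when all death rates but the largest are bounded. Section 4.3 shows that the second can make the difference between having a spectral gap and having none.

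Our comparisons are per unit of rescaled time, which costs $N$ reversible jump iterations, and so they do not rank the algorithms by computing time. The constants can be large, as the value of $\Lambda$ in Theorem 3 shows. We have not settled whether the logarithm in Theorem 1(b) is needed when $k$ is unbounded, nor extended Theorem 2 beyond (A2).

## A. Proof of Theorem 1

Let $X^N$ be the continuous time process with the thinned rates (2). We use two elementary couplings.

*Thinning.* Mark each move of $\theta$, independently, as discarded with probability $1-a_N$. Let $X^N$ follow $\theta$ until the first discarded move, which it does not make, and evolve independently afterwards.

*Change of clock.* Write the holding times of $X^N$ as $Y_j/(N\chi_j)$. Here $\chi_j\le1$ is the value of $\lambda_N/N$ in the $j$th state, and the $Y_j$ are standard exponentials independent of the sequence of moves. Replace each holding time by $N^{-1}\lceil Y_j/\{-\log(1-\chi_j)\}\rceil$, or by $1/N$ if $\chi_j=1$. The integer in this expression is geometric with parameter $\chi_j$, so the resulting process has the law of $\theta^N$.

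Since $1/\chi-1\le1/\{-\log(1-\chi)\}\le1/\chi$, the times $s_j$ and $t_j$ of the $j$th moves of $X^N$ and $\theta^N$ satisfy

$$\gamma_j:=|s_j-t_j|\le(j+Y_1+\dots+Y_j)/N.\tag{6}$$

Only moves that occur are considered. If $T$ lies in none of the intervals $[s_j\wedge t_j,s_j\vee t_j]$, a piecewise linear time change gives

$$\varrho_T(X^N,\theta^N)\le\max\{\gamma_j:s_j<T\}.\tag{7}$$

We write $\mathcal P_a$ for a Poisson variable with mean $a$.

**LEMMA 1.** *Under (A1), starting from $\pi$, $E\varrho_\infty(X^N,\theta^N)\le C/N$.*

*Proof.* By (7) and $\varrho_T\le1$,

$$\varrho_\infty(X^N,\theta^N)\le2\sum_j\gamma_je^{-(s_j\wedge t_j)}.$$

For either process, the number of births and fixed-$k$ moves in $[0,T]$ is stochastically at most $\mathcal P_{\bar\beta T}$. By reversibility, the number of deaths has the same law as the number of births. Hence $P(s_j\wedge t_j\le T)\le4P(\mathcal P_{\bar\beta T}\ge j/2)$.

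Integrating against $2e^{-2T}dT$ gives $Ee^{-2(s_j\wedge t_j)}\le4\zeta^{j/2}$, where $\zeta=\bar\beta/(\bar\beta+2)$. By (6), $(E\gamma_j^2)^{1/2}\le3j/N$. The Cauchy–Schwarz inequality now bounds the expectation by $12N^{-1}\sum_jj\zeta^{j/4}$. □

*Proof of part (a).* The process $\theta$ makes finitely many moves in $[0,T+1]$. The probability that none is discarded is $E\prod a_N$, the product being over these moves, and it tends to one by dominated convergence. On that event $X^N=\theta$ on $[0,T+1]$. The number of these moves has a law free of $N$, and almost surely none occurs at $T$. Thus (6) gives the first assertion. By (7), $\varrho_T(\theta^N,\theta)\to0$ in probability for every $T$, and so $W_N\to0$.

*Proof of the upper bound.* By (1), (3) and $\int\lambda\,d\pi\le2\bar\beta$, moves are discarded at the stationary rate

$$\int(\lambda-\lambda_N)\,d\pi\le2\eta_N+2\bar\beta^2/N.\tag{8}$$

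The probability of a discarded move in $[0,T]$ is at most $T$ times (8). Hence $E\varrho_\infty(\theta,X^N)$ is at most (8), and Lemma 1 completes the bound.

*Proof of the lower bounds.* We first show that $W_N\ge c/N$. Let $\tau$ be the first time at which $k(\theta)$ changes. Its law is absolutely continuous on $(0,\infty)$, and $P(\tau\le1)>0$. When $\varrho_T<1$, any nearly optimal time change matches the values of $k$ along the two paths. Since $\theta^N$ moves only on the lattice $\mathbb Z/N$, every coupling satisfies

$$\varrho_T(\theta^N,\theta)\ge\mathrm{dist}(\tau,\mathbb Z/N)\,1\{\tau\le1\},\qquad T\ge1.$$

The expectation of the right-hand side is positive, and $N$ times it tends to $P(\tau\le1)/4$. This proves the claim.

Next let $J_T(\omega)$ be the number of changes of $k$ in $[0,T]$. For $T\in[1,2]$ put $J=J_T(\theta)$ and $J^N=J_T(X^N)$. Stationarity and (3) give $EJ-EJ^N\ge2T\eta_N$. We show that

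$$E(J\wedge K)-E(J^N\wedge K)\ge\eta_N-C/N,\tag{9}$$

with $K=\log(N+1)$ in general, and with a constant $K$ if $k$ is bounded.

In general, $J$ is a sum of two counts, each stochastically at most $\mathcal P_{2\bar\beta}$. Hence $E(J-K)_+\le e^{-K}Ee^J\le C/N$, which gives (9).

Suppose now that $k\le M$. From any state, the number of changes of $k$ during a time at most $2$ is stochastically at most $M+2\mathcal P_{2\bar\beta}$. Put $g(j)=E(j+1+M+2\mathcal P_{2\bar\beta}-K)_+$. In the thinning coupling, $J=J^N$ unless a move is discarded in $[0,T]$. Summing over discarded moves and using the Markov property at each of them,

$$E(J-K)_+-E(J^N-K)_+\le\int_0^TE\big[(\lambda-\lambda_N)\{\theta(s)\}\,g\{J_s(\theta)\}\big]\,ds.$$

By time reversal, $\theta(s)$ may be replaced here by $\theta(0)$. Conditioning on $\theta(0)$ then bounds the right-hand side by

$$T\,E(2M+1+2\mathcal P_{4\bar\beta}-K)_+\int(\lambda-\lambda_N)\,d\pi .$$

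Choose $K$ so that the expectation is at most $1/4$. Then (8) yields (9).

Finally, $J_T(\omega)=J_T(\omega')$ whenever $\varrho_T(\omega,\omega')<1$. The functional

$$\Psi(\omega)=K^{-1}\int_1^2e^{-T}\{J_T(\omega)\wedge K\}\,dT$$

is therefore 1-Lipschitz for $\varrho_\infty$. By (9) and Lemma 1,

$$W_N\ge E\Psi(\theta)-E\Psi(\theta^N)\ge c\,\eta_N/K-C/N.$$

Together with $W_N\ge c/N$, this proves the lower bounds in (b) and (c). □

## B. Proofs of Theorem 2 and Corollary 1

### B.1. Notation and two lemmas

Let $-A^\circ$ be the bounded generator obtained by multiplying the rates by $a_N^\circ$. Its death rates are $\delta^\circ_i=\min(\delta_i,Np_i)$, with sum $\delta^\circ\ge\min(\delta,N/M)$. Let $\mathcal E,\mathcal E^\circ,\mathcal E_N$ be the Dirichlet forms of $A,A^\circ,A_N$. We use the same symbol for a quadratic form and for its bilinear version. Writing $f_i=f(y^i)$, we have by (1)

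$$\mathcal E(f)=\int\mathcal E_y(f)\,\pi(dy)+\frac12\int\pi(dx)G(x,dy)\{f(x)-f(y)\}^2,\qquad\mathcal E_y(f)=\sum_i\delta_i\{f(y)-f_i\}^2.$$

The form $\mathcal E^\circ$ is obtained by replacing $\delta_i$ with $\delta_i^\circ$. By (3),

$$e^{-\bar\beta/N}\mathcal E^\circ\le\mathcal E_N\le\mathcal E^\circ\le\mathcal E.\tag{10}$$

If $g$ is bounded and $z>0$, then $u=(A+z)^{-1}g$ is bounded. Conditioning on the first move shows that $Au$ is given by the usual pointwise formula. Since $\lambda$ is integrable, $\langle Au,v\rangle=\mathcal E(u,v)$ for bounded $v$. These functions $u$ are dense in the domain of $A$ for the graph norm. In particular $\mathcal E^\circ(u)\le\langle u,Au\rangle$ on the whole domain.

Where $\delta(y)>0$, put $\bar f=\sum_i\delta_if_i/\delta$ and

$$V_y(f)=\sum_i\delta_i(f_i-\bar f)^2=\min_{c\in\mathbb R}\sum_i\delta_i(f_i-c)^2=\sum_{i<l}\frac{\delta_i\delta_l}{\delta}(f_i-f_l)^2.$$

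Elsewhere put $V_y=0$. Define $\bar f^\circ$ and $V_y^\circ$ in the same way from the $\delta^\circ_i$, and set $\ell_y=V_y-V^\circ_y$ and $\ell=\int\ell_y\,\pi(dy)$. Since $V_y(f)\ge\sum_i\delta_i^\circ(f_i-\bar f)^2$,

$$\ell_y(f)\ge\delta^\circ(\bar f-\bar f^\circ)^2\ge0.\tag{11}$$

Also $V_y(f)\le Q_y(f):=\sum_i\delta_if_i^2$, and (1) gives

$$\int Q_y(f)\,\pi(dy)\le\bar\beta\|f\|^2.\tag{12}$$

Let $F$ be the set of states at which some $\delta_i$ exceeds $Np_i$. On $F$ we have $\delta^\circ\ge N/M$. Outside $F$ we have $\mathcal E_y=\mathcal E_y^\circ$ and $\ell_y=0$.

For a non-negative self-adjoint operator $B$ and non-negative constants $\alpha_0,\alpha_1,\alpha_2$, write

$$\Phi_B(u)^2=\alpha_2\|Bu\|^2+\alpha_1\langle u,Bu\rangle+\alpha_0\|u\|^2.$$

**LEMMA 2.** *Suppose that $\ell(f)\le\epsilon_1\mathcal E^\circ(f)+\epsilon_0\|f\|^2$ for all $f\in L^2(\pi)$. Then, for $u$ in the domain of $A$ and $v\in L^2(\pi)$,*

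$$|\langle Au,v\rangle-\langle u,A^\circ v\rangle|\le\Phi_A(u)\,\Phi_{A^\circ}(v),$$

*with $\alpha_2=4M/N$, $\alpha_1=8M\bar\beta/N+2\epsilon_1$ and $\alpha_0=2\epsilon_0$.*

*Proof.* By density we may take $v$ bounded and $u=(A+1)^{-1}g$ with $g$ bounded. The difference to be estimated is then $\int_F(\mathcal E_y-\mathcal E_y^\circ)(u,v)\,\pi(dy)$.

Let $Du=\delta\{u(y)-\bar u\}$ and $D^\circ v=\delta^\circ\{v(y)-\bar v^\circ\}$ be the contributions of deaths to $Au$ and $A^\circ v$. We have

$$\mathcal E_y(u,v)=\{v(y)-\bar v\}Du+V_y(u,v),\qquad\mathcal E^\circ_y(u,v)=\{u(y)-\bar u^\circ\}D^\circ v+V^\circ_y(u,v).$$

Subtracting,

$$(\mathcal E_y-\mathcal E^\circ_y)(u,v)=\Big(\frac1{\delta^\circ}-\frac1\delta\Big)Du\,D^\circ v+(\bar v^\circ-\bar v)Du+(\bar u^\circ-\bar u)D^\circ v+\ell_y(u,v).$$

By (11), the modulus of this expression is at most

$$\Big\{\frac{|Du|}{\sqrt{\delta^\circ}}+\ell_y(u)^{1/2}\Big\}\Big\{\frac{|D^\circ v|}{\sqrt{\delta^\circ}}+\ell_y(v)^{1/2}\Big\}.$$

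The function $Au-Du$ comes from moves of total rate at most $\bar\beta$. The Cauchy–Schwarz inequality therefore gives $\|Au-Du\|^2\le2\bar\beta\,\mathcal E(u)$, so that $\|Du\|^2\le2\|Au\|^2+4\bar\beta\,\mathcal E(u)$.

Hence the integral over $F$ of the square of the first factor is at most $2(M/N)\|Du\|^2+2\ell(u)\le\Phi_A(u)^2$. The second factor is treated in the same way with $A^\circ$. One more application of the Cauchy–Schwarz inequality finishes the proof. □

**LEMMA 3.** *Let $B,B'$ be non-negative and self-adjoint. Suppose that $|\langle Bu,v\rangle-\langle u,B'v\rangle|\le\Phi_B(u)\Phi_{B'}(v)$ on their domains. Then, with an absolute constant $C_1$,*

$$\|e^{-tB}-e^{-tB'}\|\le C_1(\alpha_2/t+\alpha_1+\alpha_0t),\qquad t>0.$$

*Proof.* The hypothesis extends to complex functions at the cost of a factor $2$. For $|\arg z|\le3\pi/4$ and $a\ge0$ we have $|a+z|^2\ge(a+|z|)^2/7$. Taking $u=(B+z)^{-1}g$ and $v=(B'+\bar z)^{-1}g'$, the spectral theorem gives

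$$\|(B'+z)^{-1}-(B+z)^{-1}\|\le14(\alpha_2+\alpha_1/|z|+\alpha_0/|z|^2).$$

Now use the standard formula $e^{-tB}=(2\pi i)^{-1}\int e^{tz}(B+z)^{-1}dz$ (Kato, 1976, Chapter IX), along the boundary of $\{|z|>1/t,\ |\arg z|<3\pi/4\}$. On this contour $|z|\ge1/t$, and $\int|e^{tz}||dz|$ is an absolute constant times $1/t$. □

### B.2. Passage to discrete time

Let $N\ge36\bar\beta$. By (12) and $\delta^\circ\le N$,

$$\mathcal E_N(f)\le\big\{(N^{1/2}+\bar\beta^{1/2})^2+2\bar\beta\big\}\|f\|^2\le\tfrac32N\|f\|^2.$$

The spectrum of $P_N$ thus lies in $[-1/2,1]$. On that interval $|p^n-e^{-n(1-p)}|\le1/n$. For $p=1-a\ge0$ this follows from $0\le e^{-na}-(1-a)^n\le na^2e^{-na}$, and for $p<0$ from $2^{-n}+e^{-n}\le1/n$. Hence

$$\|P_N^n-e^{-nA_N/N}\|\le1/n.\tag{13}$$

The spectral theorem also gives, for $Nt\ge1$,

$$\|e^{-tB}-e^{-\lfloor Nt\rfloor B/N}\|\le1/\lfloor Nt\rfloor,\qquad B=A\text{ or }A_N.\tag{14}$$

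By (10), the non-negative form $\mathcal E^\circ-\mathcal E_N$ is at most $2\bar\beta/N$ times either $\mathcal E_N$ or $\mathcal E^\circ$. So Lemma 3 applies to the pair $A^\circ,A_N$ with $\alpha_1=2\bar\beta/N$ and $\alpha_0=\alpha_2=0$. Under the hypothesis of Lemma 2 it also applies to the pair $A,A^\circ$. With (13), we obtain an absolute constant $C_2$ such that

$$\|P_N^n-S_{n/N}\|\le C_2\Big(\frac Mn+\frac{M\bar\beta}N+\epsilon_1+\epsilon_0\frac nN\Big).\tag{15}$$

### B.3. Proof of Theorem 2(b)

The bound is trivial unless $N\ge36\bar\beta$ and $N\ge M\Lambda$, which we therefore assume. At almost every $y\in F$, only the largest rate, say $\delta_1$, is capped, and $\delta_1^\circ\ge N/M$.

Compare the coefficients of $(f_i-f_l)^2$ in $V_y$ and $V_y^\circ$. For $i,l\ne1$ the first is the smaller. For the pair $(1,l)$,

$$\frac{\delta_1\delta_l}{\delta}\le\delta_l=\frac{\delta^\circ}{\delta_1^\circ}\,\frac{\delta_1^\circ\delta_l}{\delta^\circ}\le\Big(1+\frac{M\Lambda}N\Big)\frac{\delta_1^\circ\delta_l}{\delta^\circ}.$$

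Thus $\ell_y\le(M\Lambda/N)V_y^\circ\le(M\Lambda/N)\mathcal E_y^\circ$. We may take $\epsilon_1=M\Lambda/N$ and $\epsilon_0=0$ in (15), which proves the bound. With (14), it gives $\sup_{t\ge1}\Delta_N(t)\le C/N$.

Conversely, $P_N^{\lfloor Nt\rfloor}$ is constant for $1\le t<1+1/N$. By (A1), the spectrum of $A$ contains some $a>0$. Therefore

$$2\sup_{t\ge1}\Delta_N(t)\ge\|S_1-S_{1+1/N}\|\ge e^{-a}(1-e^{-a/N})\ge c/N.\qquad\square$$

### B.4. Proof of Theorem 2(a)

For a threshold $R$, let $h=h(y)=\{i:\delta_i(y)>R\}$ and $\delta_h=\sum_{i\in h}\delta_i$. Define

$$Z_y(f)=\sum_{i<l;\ i,l\in h}\frac{\delta_i\delta_l}{\delta}(f_i-f_l)^2,\qquad Z=\int Z_y\,\pi(dy).$$

By (1),

$$Z(f)=\frac12\int\{f(x)-f(x')\}^2\,\Gamma(dx,dx'),$$

where $\Gamma$ is a finite symmetric measure with marginal $\sigma_R\pi$ and no mass on the diagonal. Hence $Z(f)\le2\int\sigma_Rf^2d\pi$. By (12), also $Z(f)\le\bar\beta\|f\|^2$.

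*Sufficiency.* Fix $K$ and $R$, take $N\ge\max(M^2R,MK,36\bar\beta)$, and put $\epsilon=M^2R/N\le 1$. Let $y\in F$. There are at most $M$ deaths, and all capped ones belong to $h$. So $\delta_h\ge N/M$ and $\delta-\delta_h\le MR\le\delta_h$.

With $f_h=\sum_{i\in h}\delta_if_i/\delta_h$, the minimising property of $V_y$ gives

$$\ell_y(f)\le\sum_{i\in h}\delta_i(f_i-f_h)^2+\sum_{i\notin h}\delta_i\{(f_i-f_h)^2-(f_i-\bar f^\circ)^2\}.$$

The first sum equals $(\delta/\delta_h)Z_y(f)\le2Z_y(f)$. By Jensen's inequality, both $c=f_h$ and $c=\bar f^\circ$ satisfy $c^2\le MQ_y(f)/N$. For any such $c$,

$$\Big|\sum_{i\notin h}\delta_i\{(f_i-c)^2-f_i^2\}\Big|\le MRc^2+2|c|\{MR\,Q_y(f)\}^{1/2}\le3\epsilon^{1/2}Q_y(f).$$

Consequently $\ell(f)\le2Z(f)+6\bar\beta\epsilon^{1/2}\|f\|^2$.

On $\{\delta>K\}$ we have $\delta^\circ\ge K$ and $\sigma_R\le\bar\beta$. Moreover $\int\delta^\circ f^2d\pi\le2\mathcal E^\circ(f)+2\bar\beta\|f\|^2$ by (12). Splitting $\int\sigma_Rf^2d\pi$ according to whether $\delta\le K$, we find that (15) holds with

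$$\epsilon_1=\frac{8\bar\beta}{K},\qquad\epsilon_0=4s(K,R)+\frac{8\bar\beta^2}K+6\bar\beta M\Big(\frac RN\Big)^{1/2}.$$

Use (14), and let $N$, then $R$, then $K$ tend to infinity. Under (S), this shows that $\Delta_N\to0$ uniformly on compact subsets of $(0,\infty)$.

*Necessity.* Suppose that (S) fails. Since $\sigma_R$ decreases with $R$, there are $K$ and $s>0$ such that $X_R=\{\delta\le K,\ \sigma_R\ge s\}$ has positive probability for every $R$. Fix $N$ and take $R=2N$.

Choose increasing finite measurable partitions of $\Theta$ that separate points. For one such partition, let $f$ be the indicator of $X_R$ multiplied by an independent random sign on each cell. The expectation of $Z(f)$ is at least

$$\Gamma\{(x,x'):x\in X_R,\ x\text{ and }x'\text{ lie in different cells}\}.$$

As the partition is refined, this tends to $\int_{X_R}\sigma_R\,d\pi\ge s\pi(X_R)$. Hence some $f$ with $|f|=1_{X_R}$ satisfies $Z(f)\ge s\|f\|^2/2$. It also satisfies $\mathcal E(f)\le2\int\lambda f^2d\pi\le2(K+\bar\beta)\|f\|^2$.

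Put $z=4\bar\beta(K+\bar\beta)/s$, which does not depend on $N$, and let $u=(A+z)^{-1}f$ and $w=zu$. Since $Aw=z(f-w)$,

$$z\|f-w\|^2=\mathcal E(w,f)-\mathcal E(w)\le\mathcal E(f)/4.$$

Thus $Z(f-w)\le\bar\beta\|f-w\|^2\le s\|f\|^2/8$. The triangle inequality for $Z^{1/2}$ gives $Z(w)\ge s\|f\|^2/8$.

For $i\in h$ we have $\delta_i-\delta_i^\circ\ge\delta_i/2$, so that $(\mathcal E-\mathcal E_N)(u)\ge Z(u)/2$. The variational formula for the resolvent now gives

$$\langle f,(A_N+z)^{-1}f\rangle\ge2\langle f,u\rangle-\mathcal E_N(u)-z\|u\|^2\ge\langle f,(A+z)^{-1}f\rangle+\frac{s\|f\|^2}{16z^2}.$$

Therefore $\|(A_N+z)^{-1}-(A+z)^{-1}\|\ge s/(16z^2)$ for every $N$.

Suppose that $\Delta_N(t)\to0$ along a subsequence, for some $t>0$. By (13) and (14), $e^{-tA_N}\to e^{-tA}$ in norm along it. The function $r\mapsto(z-t^{-1}\log r)^{-1}$ extends continuously to $[0,1]$. Polynomial approximation then gives norm convergence of the resolvents, which is a contradiction. □

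### B.5. Proof of Corollary 1

For $z>0$, let $r,r^\circ,r_N$ be the values of $\langle f,(B+z)^{-1}f\rangle$ for $B=A,A^\circ,A_N$. The variational formula and (10) give

$$r\le r^\circ\le r_N\le e^{\bar\beta/N}r^\circ.$$

Apply Lemma 2, with the constants of Section B.3, to $u=(A+z)^{-1}f$ and $v=(A^\circ+z)^{-1}f$. Here $\|Au\|$ and $\|A^\circ v\|$ are at most $\|f\|$, while $\langle u,Au\rangle$ and $\langle v,A^\circ v\rangle$ are at most $r^\circ$. Hence

$$r^\circ-r\le4M\|f\|^2/N+8\kappa r^\circ.$$

It follows that $r_N\le(r+4M\|f\|^2/N)/(1-9\kappa)$. For $\kappa\le1/36$ we have $1/(1-9\kappa)\le1+12\kappa\le4/3$, and (4) follows as $z\downarrow0$.

For an arbitrary $N$, the first inequality in (4) still holds. Choose $N'\ge N$ large enough for (4) to apply. By (3), $\mathcal E_N\ge e^{-\bar\beta}(N/N')\mathcal E_{N'}$. Thus $\langle f,A_N^{-1}f\rangle\le C'\{\langle f,A^{-1}f\rangle+\|f\|^2\}$, with $C'$ independent of $f$. This proves the remaining assertions. □

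## C. Proof of Theorem 3

Assumptions (A1) and (A2) hold, so $W_N\asymp\eta_N+1/N$ by Theorem 1. Let $y$ be obtained from $x$ by the birth of $(w,\phi)$, and let $g_x$ be the mixture density with parameter $x$. Then

$$\frac{L(y)}{L(x)}=\prod_{j=1}^m\Big\{1-w+w\,\frac{f(\xi_j\mid\phi)}{g_x(\xi_j)}\Big\}\ge(1-w)^m.\tag{16}$$

By (1) and (5), with $x\sim\pi$ and $(w,\phi)$ drawn from the birth proposal,

$$\eta_N=\beta_0\,E\Big[\Big\{1-\frac{NL(y)}{\beta_0L(x)}\Big\}_+1\{k(x)<M\}\Big].\tag{17}$$

*Part (a).* By (16), the integrand in (17) vanishes unless $1-w<(\beta_0/N)^{1/m}$. For $0\le a\le1$ we have $P(1-w<a\mid x)=a^{k(x)}\le a$. Hence $\eta_N\le\beta_0(\beta_0/N)^{1/m}$.

*Part (b).* Choose $c_0>0$ such that $\mathcal X=\{x:k(x)=1,\ \min_jg_x(\xi_j)\ge c_0\}$ has positive posterior probability. Put $\epsilon=\frac12\{\beta_0/(2N)\}^{1/m}$, and take $N$ large enough that $\epsilon\le1$.

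Suppose that $x\in\mathcal X$, $1-w\le\epsilon$ and $\max_jf(\xi_j\mid\phi)\le c_0\epsilon$. Then the product in (16) is at most $(2\epsilon)^m=\beta_0/(2N)$, and the integrand in (17) is at least $1/2$. Since $w$ is uniform when $k(x)=1$,

$$\eta_N\ge\tfrac12\beta_0\,\pi(\mathcal X)\,\epsilon\ \nu\Big\{\phi:\max_jf(\xi_j\mid\phi)\le c_0\epsilon\Big\}.$$

Let $s=(\log N)^{1/2}$. Consider components with mean in $[4s^{1/2},4s^{1/2}+1]$ and precision in $[s,s+1]$. Under the normal and gamma priors, this set has probability at least $e^{-Cs}$ for large $N$. Also for large $N$, every such mean is at distance at least $2s^{1/2}$ from all observations, so that

$$f(\xi_j\mid\phi)\le(s+1)^{1/2}e^{-2s^2}=(s+1)^{1/2}N^{-2}\le c_0\epsilon.$$

This proves the bound for large $N$. Since $W_N>0$, enlarging $C$ covers all $N\ge2$.

*Part (c).* Every component of $y$, except possibly the heaviest, has weight at most $1/2$. By (5) and (16), each of these components dies at rate at most $2^m\beta_0/k(y)$. Summing gives $\delta-\max_i\delta_i\le2^m\beta_0$. □

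## References

Cappé, O., Robert, C.P. and Rydén, T. (2003) Reversible jump, birth-and-death and more general continuous time Markov chain Monte Carlo samplers. *J. R. Statist. Soc.* B **65**, 679–700.

Dörfler, F. and Bullo, F. (2013) Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst.* I **60**, 150–163.

Geyer, C.J. and Møller, J. (1994) Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.* **21**, 359–373.

Green, P.J. (1995) Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82**, 711–732.

Greenberg, M., Campbell, K.R. and Craiu, R. (2026) Restricted search space graph MCMC via birth-death processes. arXiv:2604.10863.

Jia, C. (2013) Reduction of Markov chains with two-time-scale state transitions. arXiv:1311.2196.

Karr, A.F. (1975) Weak convergence of a sequence of Markov chains. *Z. Wahrsch. verw. Geb.* **33**, 41–48.

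Kato, T. (1976) *Perturbation Theory for Linear Operators*, 2nd edn. Springer, Berlin.

Kipnis, C. and Varadhan, S.R.S. (1986) Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* **104**, 1–19.

Leisen, F. and Mira, A. (2008) An extension of Peskun and Tierney orderings to continuous time Markov chains. *Statist. Sinica* **18**, 1641–1651.

Livingstone, S., Vasdekis, G. and Zanella, G. (2025) Foundations of locally-balanced Markov processes. arXiv:2504.13322.

Peskun, P.H. (1973) Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60**, 607–612.

Post, O. (2012) *Spectral Analysis on Graph-like Spaces.* Lecture Notes in Mathematics 2039. Springer, Berlin.

Preston, C.J. (1976) Spatial birth-and-death processes. *Bull. Inst. Internat. Statist.* **46**, 371–391.

Ripley, B.D. (1977) Modelling spatial patterns (with discussion). *J. R. Statist. Soc.* B **39**, 172–212.

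Stephens, M. (2000) Bayesian analysis of mixture models with an unknown number of components—an alternative to reversible jump methods. *Ann. Statist.* **28**, 40–74.

Tierney, L. (1998) A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8**, 1–9.

Vogels, L., Mohammadi, R., Schoonhoven, M., Yıldırım, S. and Birbil, Ş.İ. (2026) Multiple jump MCMC: a scalable algorithm for Bayesian inference on binary model spaces. arXiv:2603.22573.

Whitt, W. (1980) Some useful functions for functional limit theorems. *Math. Oper. Res.* **5**, 67–85.
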